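# On Model Selection Consistency of Lasso for Ising Models on Lattices at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Obuchi and Kabashima analyzed Lasso for Ising model selection on tree-like graphs in the paramagnetic phase. Their argument uses the sparsity of the population regression vector, which is lost on a lattice. We ask whether linear regression still identifies the edges there. We prove that on the periodic hypercubic lattice, in every dimension and at every temperature, each edge entry of the inverse covariance matrix exceeds each non-edge entry in magnitude by at least $\frac12\sinh 2\theta_0$, where $\theta_0$ is the coupling. This is exactly the gap on a tree. As a consequence, Lasso *with post-thresholding* recovers a lattice of $p$ nodes from $O(\log p)$ samples, including at the critical point and in the ferromagnetic phase. The same holds throughout the paramagnetic phase for graphs that look locally like a triangular, hexagonal, kagome or regular hyperbolic lattice. In contrast, on the hypercubic lattice of dimension at least two, Lasso *without post-thresholding* and with vanishing regularization is inconsistent at every temperature. The main tool is a quantitative form of reflection positivity for the inverse covariance matrix.

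## 1 Introduction

An Ising model without external field on a graph $G=(V,E)$ with $p$ nodes is the distribution

$$
\mathbb P(x)=\frac1Z\exp\Big\{\sum_{\{u,v\}\in E}\theta^*_{uv}x_ux_v\Big\},\qquad x\in\{-1,+1\}^V. \tag{1}
$$

Ising model selection is the problem of recovering $E$ from $n$ independent samples. Two standard methods, $\ell_1$-regularized logistic regression [20] and interaction screening [14], use the exact conditional law of a spin. Lasso [24] instead fits a linear model. This model is misspecified, but it needs only the pairwise correlations of the data.

Meng, Obuchi and Kabashima [16] explained why the misspecification is harmless on trees: the best linear predictor of a spin uses only its neighbors. They also reported a simulation on the periodic square lattice in which Lasso performed about as well as logistic regression. Their theory does not cover this case.

Three difficulties arise on a lattice. The best linear predictor gives weight to non-neighbors, and more samples do not remove this bias. There is no small parameter in which to expand the bias at the critical point. Finally, the covariance matrix has unbounded norm at and below the critical temperature. We ask whether the bias can ever hide the lattice from Lasso.

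### 1.1 Our Contributions

We consider uniform couplings $\theta_0>0$ and prove the following.

(a) On every finite, connected, edge-transitive graph with a mirror symmetry across an edge, and at every temperature, the population regression coefficients of neighbors exceed those of non-neighbors by an explicit gap. (Theorem 1)

(b) On the periodic hypercubic lattice of dimension $D\ge2$, at every temperature, Lasso without post-thresholding fails once its regularization parameter is below a constant independent of $p$. (Theorem 2)

(c) On the same lattices, at every temperature, Lasso with post-thresholding succeeds with $O(\log p)$ samples. (Theorem 3)

(d) Lasso with post-thresholding also succeeds, in the whole paramagnetic phase, on graphs that look locally like any infinite graph with the symmetry in (a). The regular tree is one such graph. (Theorem 4)

*Remark 1.* These models can already be learned by other methods [14], and correlations on the hypercubic lattice are known to decrease along the axes [17]. Our results concern what the misspecified estimator does. They also apply to naive mean-field inversion [18], whose estimates of the couplings are the negated off-diagonal entries of the inverse covariance matrix.

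### 1.2 Related Works

Earlier explanations of the success of linear regression for Ising models rely on weak coupling [14] or on tree-like structure [15, 16]. Loh and Wainwright [13] proved that the inverse covariance matrix is supported on the graph when all separators are single nodes. For other graphs they enlarge the matrix with higher-order statistics. Wermuth and Marchetti [25] obtained exact sparsity at zero field for graphs assembled from cycles along single nodes or edges. Lattices belong to neither class. We know of no earlier consistency theorem for Lasso, or for thresholding the inverse covariance matrix, on a lattice at or below its critical temperature.

Reflection positivity was developed for lattice systems in [5, 6]. Without its diagonal term, our Proposition 1 is essentially the familiar fact that a reflection positive Gaussian field has positive semidefinite couplings across the mirror. The diagonal term is what produces a strict gap. We obtain it by conjugating a spin with the transfer matrix, an idea related to the spectral sum rules of Sokal [23]. Its constant already occurs in a recent infrared bound of Qiu [19, Proposition 6.1], and inequality (13) below is a form of that bound. What we add is the matrix inequality for a general reflection, its use to compare individual entries, and the statistical consequences.

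### 1.3 Notations

Write $C=\mathbb E[XX^T]$ and $K=C^{-1}$, and let $\hat C=\frac1n\sum_i x^{(i)}x^{(i)T}$. The neighborhood of $r$ is $\mathcal N(r)$, the maximum degree is $d$, and $\delta_r\in\mathbb R^V$ is the indicator of $r$. The torus $\mathbb T_L^D=(\mathbb Z/L\mathbb Z)^D$, $L\ge3$, has nearest-neighbor edges, so $p=L^D$ and $d=2D$. Its unit vectors are $e_1,\dots,e_D$. Unless stated otherwise, all couplings equal $\theta_0>0$. We put

$$
\tau=\tanh\theta_0,\qquad \gamma=\frac{\sinh2\theta_0}{2\cosh^2(d\theta_0)}<1.
$$

We use three classical inequalities for finite zero-field models with nonnegative couplings. Here $X_A=\prod_{u\in A}X_u$.

- **Griffiths** [7, 8]. We have $\mathbb EX_A\ge0$ and $\operatorname{Cov}(X_A,X_B)\ge0$. In particular, correlations increase with the couplings.
- **Lebowitz** [10]. We have $\operatorname{Cov}(X_uX_v,X_aX_b)\le C_{ua}C_{vb}+C_{ub}C_{va}$.
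- **Simon–Lieb** [12, 22]. Let $B$ be the subgraph induced on the ball of radius $R$ about $u$, with correlation matrix $C^B$. For $v\notin B$, we have $C_{uv}\le\sum_{b:\operatorname{dist}(u,b)=R}C^B_{ub}C_{bv}$.

## 2 Problem Setup

The nodes carry arbitrary labels, and the estimator is not given their positions. For each $r\in V$, Lasso returns a minimizer

$$
\hat\theta_r\in\arg\min_{\beta\in\mathbb R^V,\ \beta_r=0}\Big\{\tfrac12(\delta_r-\beta)^T\hat C(\delta_r-\beta)+\lambda\|\beta\|_1\Big\}. \tag{2}
$$

All our statements hold for every choice of minimizer. The population least-squares vector $\tilde\theta_r$ has entries

$$
\tilde\theta_{rt}=-K_{rt}/K_{rr}\quad(t\ne r),\qquad \tilde\theta_{rr}=0, \tag{3}
$$

and its mean square residual is $1/K_{rr}$.

Without post-thresholding, the estimated signed neighborhood consists of the nonzero entries of $\hat\theta_r$, with their signs. With post-thresholding, we keep only the entries of magnitude greater than

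$$
\xi_r=\max_t|\hat\theta_{rt}|-\gamma/2. \tag{4}
$$

As in [16, 20], success means that all signed neighborhoods are recovered.

**Definition 1** (*reflection*). A reflection of $G$ is an automorphism $\rho$ with $\rho^2=\mathrm{id}$, together with a partition $V=V_+\cup V_0\cup V_-$, such that:

- $V_0$ is the set of fixed nodes and $\rho V_+=V_-$;
- every edge between $V_+$ and $V_-$ has the form $\{u,\rho u\}$.

These edges are called *crossing*. We write $U$ for the set of their endpoints in $V_+$.

**Definition 2** (*reflection graph*). A reflection graph is a connected, locally finite, edge-transitive graph that has a reflection with a crossing edge.

In a reflection graph every edge is crossing for some reflection, so the graph is also vertex-transitive. Finite examples include tori, hypercubes and Hamming graphs. Infinite examples include regular trees, $\mathbb Z^D$, the triangular, hexagonal and kagome lattices, and the regular tessellations of the hyperbolic plane. For the planar examples, reflect in the perpendicular bisector of an edge.

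**Definition 3** (*locally $\Gamma$*). Let $\Gamma$ be an infinite reflection graph with a root $o$. A finite graph is *$R$-locally $\Gamma$* if each of its induced balls of radius $R$ is isomorphic, as a rooted graph, to the ball of radius $R$ about $o$.

Let $C^\Gamma$ be the increasing limit of the correlation matrices of finite induced subgraphs of $\Gamma$. We call $\theta_0$ *paramagnetic for $\Gamma$* if $\sum_vC^\Gamma_{ov}<\infty$. This holds for every $\theta_0$ below the critical coupling of $\Gamma$ [4, Theorem 2.1]. For the $d$-regular tree it is the condition $(d-1)\tau<1$ of [16].

## 3 Main results

### 3.1 Preliminary Results

We begin at the population level. The first result allows nonuniform couplings, of either sign away from the crossing edges.

**Proposition 1.** *Let $\rho$ be a reflection of a finite graph. Suppose that the couplings are invariant under $\rho$ and positive on the crossing edges. For $u\in U$ put*

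$$
\tau_u=\tanh\theta^*_{u,\rho u},\qquad \kappa_u=\big(\tau_u+\tau_u^{-1}-2C_{u,\rho u}\big)^{-1},
$$

*and put $\kappa_u=0$ on $V_+\setminus U$. Then*

$$
\big(-K_{u,\rho v}\big)_{u,v\in V_+}\succeq\operatorname{diag}(\kappa_u). \tag{5}
$$

*Proof.* See Appendix A.

**Theorem 1** (gap, reflection graphs). *Let $G$ be a finite reflection graph and let $\theta_0>0$. Let $g$ be the correlation across an edge, and put $\kappa=(\tau+\tau^{-1}-2g)^{-1}$. For every edge $\{r,s\}$,*

$$
-K_{rs}-\max_{t\notin\mathcal N(r)\cup\{r\}}|K_{rt}|\ \ge\ \kappa\ \ge\ \frac{\tau}{1-\tau^2}=\frac{\sinh2\theta_0}{2}, \tag{6}
$$

*where an empty maximum is zero. The coefficients $\tilde\theta_{rs}$ have a common value $\tilde\theta_E\ge\gamma$ on edges, and*

$$
|\tilde\theta_{rt}|\le\tilde\theta_E-\gamma\qquad\text{for all }t\notin\mathcal N(r). \tag{7}
$$

*Remark 2.* On a tree, $-K_{rs}=\tau/(1-\tau^2)$ on edges and $K_{rt}=0$ on non-edges [16, proof of Lemma 1]. Thus the loops of a reflection graph may create spurious entries of $K$, but they never reduce the gap below its tree value.

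*Remark 3.* Edge-transitivity alone is not enough. Take the complete bipartite graph with parts $\{r,t\}$ and $\{s_1,s_2,s_3\}$, and write $c=\cosh2\theta_0$ and $a=\frac12\tanh2\theta_0$. The residuals $X_{s_i}-a(X_r+X_t)$ are uncorrelated with one another and with $X_r,X_t$. Their common variance is $v\ge c^{-2}$, and $(1+C_{rt})/(1-C_{rt})=c^3$. Hence

$$
-K_{rs_i}=\frac av\le\frac{c^2}2,\qquad -K_{rt}=\frac{c^3-c^{-3}}4-\frac{3a^2}v\ge\frac{c^3-1-3c^2}4.
$$

For $c\ge6$, the non-neighbor $t$ has the largest coefficient in the regression of $X_r$.

### 3.2 Lasso without Post-thresholding

**Theorem 2** (inconsistency, tori). *For every $D\ge2$ and $\theta_0>0$ there is $\lambda_0>0$ with the following property. Let $G=\mathbb T_L^D$ with $L\ge4$, and fix $r\in V$. With probability at least*

$$
1-(d+1)^6\exp(-n\lambda_0^2/2),
$$

*no solution of (2) with $0<\lambda\le\lambda_0$ has the correct signed support.*

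*Remark 4.* The lattice simulation in [16] uses $\lambda\propto\sqrt{\log p/n}$ without post-thresholding. By Theorem 2, its success probability must return to zero as $n/\log p$ grows. The constant $\lambda_0$ in our proof is very small, so this does not conflict with the simulated range. Logistic regression behaves differently, since it is consistent without post-thresholding on every bounded-degree graph at sufficiently high temperature [1, 20].

### 3.3 Lasso with Post-thresholding

**Theorem 3** (square error and structure learning, tori). *Let $D\ge1$, $\theta_0>0$ and $0<\eta\le\gamma/5$. There are positive constants $c_1,c_2,c_3$, depending only on $(D,\theta_0,\eta)$, with the following property. Let $G=\mathbb T_L^D$ with $L\ge3$, and suppose that*

$$
c_1\sqrt{\log p/n}\le\lambda\le c_2. \tag{8}
$$

*Then, with probability at least $1-2\exp(-c_3n\lambda^2)$:*

*(a) $\|\hat\theta_r-\tilde\theta_r\|_2\le\eta$ for every $r\in V$;*

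*(b) post-thresholding with (4) recovers every signed neighborhood.*

**Theorem 4** (structure learning, locally $\Gamma$ graphs). *Let $\Gamma$ be an infinite reflection graph, and let $\theta_0>0$ be paramagnetic for $\Gamma$. There are positive constants $R,c_1,c_2,c_3$, depending only on $(\Gamma,\theta_0)$, with the following property. If $G$ is $R$-locally $\Gamma$ and (8) holds, then post-thresholding with (4) recovers every signed neighborhood with probability at least $1-2\exp(-c_3n\lambda^2)$.*

*Remark 5.* With $\lambda=c_1\sqrt{\log p/n}$, it suffices that $n\ge(c_1/c_2)^2\log p$. Neither theorem assumes an incoherence condition. For fixed $D$ the order $\log p$ is optimal, because a torus has $p^{(1-o(1))p}$ labeled copies and each sample contains $p$ bits.

*Remark 6.* The proofs show that one may keep the $d$ entries of largest magnitude instead of using (4). For fixed $D$ and $\eta=\gamma/5$, the constant $(c_1/c_2)^2$ in Theorem 3 is bounded by a polynomial in $e^{\theta_0}$ and $1/\theta_0$. We have not optimized it, and it grows rapidly with $D$.

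## 4 Proof of the main results

This section outlines the arguments and states the intermediate results. The appendices contain the complete proofs.

### 4.1 Sketch of the proof for Theorems 1 and 2

Fix a reflection $\rho$. For a function $f$ of the spins, let $f^\rho$ be obtained by replacing each $X_u$ with $X_{\rho u}$. On functions of the spins in $V_+\cup V_0$, define

$$
\langle f,h\rangle=\mathbb E[f\,h^\rho].
$$

The following lemma expresses ordinary correlations with the spins in $U$ through this form. Its first assertion is the usual reflection positivity.

**Lemma 1.** *Under the assumptions of Proposition 1, the form $\langle\cdot,\cdot\rangle$ is symmetric and positive semidefinite. Moreover, there are functions $Y_u$, $u\in U$, of the spins in $V_+\cup V_0$ such that*

$$
\langle f,Y_u\rangle=\mathbb E[fX_u]\quad\text{for all }f,\qquad
\langle Y_u,Y_v\rangle=\langle X_u,X_v\rangle+\frac{\mathbf 1(u=v)}{\kappa_u}.
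$$

*Proof.* See Appendix A.

Proposition 1 follows by applying positivity to linear combinations of the $X_u$ and $Y_u$. For Theorem 1, we separate any two nodes by a mirror that passes next to one of them, and take a $2\times2$ minor of (5).

For Theorem 2, correct selection would force the regression residual to have small seminorm for $\langle\cdot,\cdot\rangle$. The residual would then be nearly uncorrelated with every bounded function of the opposite half of the lattice. We exhibit a nonlinear function for which this is false.

### 4.2 Sketch of the proof for Theorems 3 and 4

The target $\tilde\theta_r$ need not be sparse. We therefore compare $\hat\theta_r$ with an approximation to $\tilde\theta_r$ whose $\ell_1$ norm is bounded independently of $p$, in the manner of oracle inequalities for Lasso [3]. Put

$$
\mu=\frac1{4\sqrt{d+1}\cosh^2(d\theta_0)},\qquad \Lambda=\mu^{-2}.
$$

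**Some key results.** The first two results hold on every finite graph of maximum degree at most $d$ with $p\ge2$.

**Lemma 2.** *(a) For all $v\in\mathbb R^V$, we have $\mathbb E|v^TX|\ge\mu\|v\|_2$. In particular, $C\succeq\mu^2I$ and $\|K\|\le\Lambda$.*

*(b) If $\nu\ge\sqrt{\log p/n}$, then with probability at least $1-2e^{-2n\nu^2}$,*

$$
\max_{u,w}|\hat C_{uw}-C_{uw}|\le3\nu,\qquad
(v^T\hat Cv)^{1/2}\ge\mu\|v\|_2-5\nu\|v\|_1\quad\text{for all }v. \tag{9}
$$

**Proposition 2.** *Let $0<\eta\le1$, $\varepsilon=\mu^2\eta/128$ and $M\ge1$. Suppose that $f\in\mathbb R^V$ satisfies*

$$
\|f\|_1\le M,\qquad \|Cf-\delta_r\|_2\le\varepsilon. \tag{10}
$$

*Then $f_r\ge1/2$, and $\beta^\circ=\delta_r-f/f_r$ has the following properties.*

*(a) $\|\beta^\circ-\tilde\theta_r\|_2\le\eta/2$.*

*(b) If $0<\lambda\le\varepsilon\eta/(4M)$ and (9) holds with $\nu=\lambda/(12M)$, then $\|\hat\theta_r-\beta^\circ\|_2\le\eta/2$.*

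It remains to construct $f$. On the torus we use Proposition 1 again, which avoids any assumption on the decay of correlations.

**Lemma 3.** *For every $D$, $\theta_0>0$ and $\varepsilon\in(0,1)$, there is $M\ge1$ such that (10) has a solution for every node $r$ of every torus $\mathbb T_L^D$, $L\ge3$.*

**Lemma 4.** *Let $\theta_0$ be paramagnetic for an infinite reflection graph $\Gamma$.*

*(a) The operator $C^\Gamma$ is bounded on $\ell^2$ and satisfies $C^\Gamma\succeq\mu^2I$. The conclusions of Theorem 1 hold for its inverse $K^\Gamma$ and for the coefficients $\tilde\theta^\Gamma$ defined by (3).*

*(b) For every $\varepsilon>0$ there are $R\ge1$ and a vector $f$, supported in the ball of radius $R$ about $o$, such that $\|C^\Gamma f-\delta_o\|_2\le\varepsilon$ and the following holds. On every $R$-locally $\Gamma$ graph, the copy of $f$ centered at any node $r$ satisfies $\|Cf-\delta_r\|_2\le\varepsilon$.*

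*Proofs.* See Appendix C.

## 5 Conclusion

Linear regression can identify an Ising graph even when its population coefficients are not sparse. On reflection graphs, true and spurious entries of the inverse covariance matrix are separated at least as well as on a tree. On hypercubic lattices of dimension at least two, and at every temperature, post-thresholding therefore turns an inconsistent Lasso into a consistent one.

Our recovery theorems require uniform couplings and exact global or local symmetry. They do not cover disordered lattices or boxes with free boundary. We have also not shown that the spurious coefficients are nonnegative, or that Theorem 4 extends beyond the paramagnetic phase.

## References

[1] J. Bento and A. Montanari. Which graphical models are difficult to learn? *NeurIPS*, 2009.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

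[3] P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

[4] H. Duminil-Copin and V. Tassion. A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model. *Comm. Math. Phys.* 343, 2016.

[5] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon. Phase transitions and reflection positivity I. *Comm. Math. Phys.* 62, 1978.

[6] J. Fröhlich, B. Simon and T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.* 50, 1976.

[7] J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16, 1970.

[8] R. B. Griffiths. Correlations in Ising ferromagnets I. *J. Math. Phys.* 8, 1967.

[9] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

[10] J. L. Lebowitz. GHS and other inequalities. *Comm. Math. Phys.* 35, 1974.

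[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] E. H. Lieb. A refinement of Simon's correlation inequality. *Comm. Math. Phys.* 77, 1980.

[13] P.-L. Loh and M. J. Wainwright. Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. *Ann. Statist.* 41, 2013.

[14] A. Y. Lokhov, M. Vuffray, S. Misra and M. Chertkov. Optimal structure and parameter learning of Ising models. *Science Advances* 4, 2018.

[15] X. Meng, T. Obuchi and Y. Kabashima. Ising model selection using $\ell_1$-regularized linear regression: a statistical mechanics analysis. *NeurIPS*, 2021.

[16] X. Meng, T. Obuchi and Y. Kabashima. On model selection consistency of Lasso for high-dimensional Ising models. *AISTATS*, 2023; arXiv:2110.08500.

[17] A. Messager and S. Miracle-Solé. Correlation functions and boundary conditions in the Ising ferromagnet. *J. Stat. Phys.* 17, 1977.

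[18] H. C. Nguyen, R. Zecchina and J. Berg. Inverse statistical problems: from the inverse Ising problem to data science. *Adv. Phys.* 66, 2017.

[19] Z. Qiu. Upper and lower bounds for the critical point of the three-dimensional Ising model. arXiv:2611.31872, 2026.

[20] P. Ravikumar, M. J. Wainwright and J. D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* 38, 2010.

[21] A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2, 2008.

[22] B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.* 77, 1980.

[23] A. D. Sokal. An alternate constructive approach to the $\varphi^4_3$ quantum field theory, and a possible destructive approach to $\varphi^4_4$. *Ann. Inst. H. Poincaré A* 37, 1982.

[24] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 58, 1996.

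[25] N. Wermuth and G. Marchetti. Generating large Ising models with Markov structure via simple linear relations. arXiv:1704.01649, 2017.

## Appendix A. Proofs of Lemma 1 and Proposition 1

### A.1 Proof of Lemma 1

Write a configuration as $(x,z,y)$, where $x=(X_u)_{u\in V_+}$, $z=X_{V_0}$ and $y=(X_{\rho u})_{u\in V_+}$. Put $\tau_u=0$ for $u\notin U$. By Definition 1, there are positive functions $F_z$ such that

$$
\mathbb P(x,z,y)=F_z(x)F_z(y)\prod_{u\in V_+}(1+\tau_ux_uy_u).
$$

Regard $F_z$ as a vector indexed by $x$. Let $T_u$ act on coordinate $u$ with kernel $1+\tau_uab$, where $a,b\in\{-1,+1\}$. Let $S_u$ be multiplication by $x_u$, and put $T=\prod_uT_u$. Operators on different coordinates commute, and

$$
\langle f,h\rangle=\sum_z(fF_z)^TT(hF_z).
$$

On its coordinate, $T_u$ has eigenfunctions $1$ and $a$, with eigenvalues $2$ and $2\tau_u$. Thus the form is symmetric and positive semidefinite, and $T_u$ is invertible for $u\in U$.

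Define $Y_u$ by

$$
Y_uF_z=T_u^{-1}S_uT_uF_z.
$$

Then $T(Y_uF_z)=S_uTF_z$, which gives $\langle f,Y_u\rangle=\mathbb E[fX_u]$. It also gives

$$
\langle Y_v,Y_u\rangle=\sum_zF_z^T\,T_vS_vT_v^{-1}S_uT\,F_z.
$$

If $v\ne u$, the operator in this sum equals $S_uTS_v$, so the sum is $\langle X_u,X_v\rangle$.

Now let $v=u$. Since $S_u$ exchanges the eigenfunctions $1$ and $a$, the operator $T_uS_uT_u^{-1}S_uT_u$ has eigenvalues $2/\tau_u$ and $2\tau_u^2$ on them. Its kernel is therefore $\tau_u^{-1}+\tau_u^2ab$. The kernel of $S_uT_uS_u$ is $\tau_u+ab$. The difference of the two kernels is

$$
(\tau_u+\tau_u^{-1}-2ab)(1+\tau_uab).
$$

Hence $\langle Y_u,Y_u\rangle-\langle X_u,X_u\rangle=\mathbb E[\tau_u+\tau_u^{-1}-2X_uX_{\rho u}]=1/\kappa_u$. ∎

### A.2 Proof of Proposition 1

For $u\in V_+$, let $\pi_u$ be the $L^2(\mathbb P)$ projection of $X_u$ onto the linear span of the spins in $V_0$. By symmetry it is also the projection of $X_{\rho u}$. Put $\bar X_u=X_u-\pi_u$ and, for $u\in U$, $\bar Y_u=Y_u-\pi_u$. Define

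$$
A_{uv}=\mathbb E[\bar X_u\bar X_v],\qquad B_{uv}=\langle\bar X_u,\bar X_v\rangle.
$$

By the Schur complement formula, the block of $K$ on $V_+\cup V_-$ is the inverse of $\begin{pmatrix}A&B\\B&A\end{pmatrix}$. Thus $P=A+B$ and $N=A-B$ are positive definite, and the left side of (5) equals

$$
W=\tfrac12(N^{-1}-P^{-1}).
$$

Since $\pi_v^\rho=\pi_v$, we have $\langle f,\pi_v\rangle=\mathbb E[f\pi_v]$. Lemma 1 then gives $\langle\pi_v,Y_u-X_u\rangle=0$, and

$$
\langle\bar X_v,\bar Y_u\rangle=A_{uv},\qquad
\langle\bar Y_u,\bar Y_v\rangle=B_{uv}+\mathbf 1(u=v)/\kappa_u.
$$

Let $h,y\in\mathbb R^{V_+}$, with $y$ supported on $U$. Positivity of the form at $\sum_uh_u\bar X_u-\sum_{u\in U}y_u\bar Y_u$ reads

$$
(h+y)^TN(h+y)\le(h-y)^TP(h-y)+2\sum_{u\in U}y_u^2/\kappa_u. \tag{11}
$$

Given $a\in\mathbb R^{V_+}$, take $y_u=\kappa_ua_u$ and $h=y+P^{-1}a$. The inequality $a^TN^{-1}a\ge2a^Tw-w^TNw$ holds for every $w$. Applying it with $w=h+y$ and using (11), we get

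$$
a^TN^{-1}a\ge\Big(2a^TP^{-1}a+4\sum_u\kappa_ua_u^2\Big)-\Big(a^TP^{-1}a+2\sum_u\kappa_ua_u^2\Big).
$$

This says that $a^TWa\ge\sum_u\kappa_ua_u^2$. ∎

## Appendix B. Proof of Theorem 1

For $u\ne v$, put

$$
b_{uv}=-K_{uv}-\kappa\,\mathbf 1(\{u,v\}\in E),\qquad b_*=\sup_{u\ne v}|b_{uv}|.
$$

By edge-transitivity, $b$ has a common value $b_E$ on edges. For every reflection, Proposition 1 says that $(b_{u,\rho v})_{u,v\in V_+}$ is positive semidefinite. In particular, $b_E\ge0$.

Fix $r\ne t$, and let $s$ follow $r$ on a shortest path to $t$. Choose a reflection with $r\in V_+$ and $\rho r=s$. We claim that $t\in V_-$.

Consider the map that fixes $V_+\cup V_0$ and applies $\rho$ on $V_-$. It sends each edge to an edge or to a single node, so it does not increase distances. If $t\notin V_-$, it would follow that $\operatorname{dist}(r,t)\le\operatorname{dist}(s,t)$. This contradicts the choice of $s$ and proves the claim.

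Positive semidefiniteness at the indices $r,\rho t\in V_+$ now gives

$$
b_{rt}^2\le b_{rs}\,b_{\rho t,t}\le b_E\,b_*.
$$

Taking the supremum over $r\ne t$ yields $b_*\le b_E$, which implies the first inequality in (6). The second follows from $g\ge\tau$, a consequence of Griffiths' inequality.

Finally, no linear predictor beats the conditional mean, so

$$
1/K_{rr}\ge\mathbb E\operatorname{Var}(X_r\mid X_{V\setminus r})\ge\cosh^{-2}(d\theta_0). \tag{12}
$$

By vertex-transitivity, $K_{rr}$ does not depend on $r$. Dividing (6) by $K_{rr}$ proves the remaining assertions. ∎

## Appendix C. Proofs of the key results

### C.1 Proof of Lemma 2

(a) The graph has a proper coloring with $d+1$ colors. Hence some independent set $I$ satisfies $\|v_I\|_2\ge\|v\|_2/\sqrt{d+1}$.

Condition on the spins outside $I$, and let $X'$ be a conditionally independent copy of $X$. The differences $X_u-X'_u$, $u\in I$, are independent. Each has the law of $2\epsilon_uB_u$, where $\epsilon_u$ is a uniform sign and $B_u$ is an independent Bernoulli variable of mean $q_u\ge\frac12\cosh^{-2}(d\theta_0)$.

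Conditionally, the triangle inequality, Jensen's inequality and Khintchine's inequality give

$$
\mathbb E|v^TX|\ge\tfrac12\mathbb E|v^T(X-X')|
\ge\mathbb E\Big|\sum_{u\in I}\epsilon_uq_uv_u\Big|
\ge\frac{\|v_I\|_2}{2\sqrt3\cosh^2(d\theta_0)}\ge\mu\|v\|_2.
$$

Averaging over the conditioning proves (a).

(b) By Hoeffding's inequality and a union bound, the first part of (9) fails with probability at most $p^2e^{-9n\nu^2/2}\le e^{-2n\nu^2}$.

For the second part we use a standard empirical process argument, similar to that of [9]. Put

$$
\Phi=\sup_{\|v\|_1\le1}\Big\{\mathbb E|v^TX|-\frac1n\sum_i|v^Tx^{(i)}|\Big\}.
$$

Symmetrization, contraction and the maximal inequality for Rademacher sums [2, 11] yield

$$
\mathbb E\Phi\le2\,\mathbb E\Big\|\frac1n\sum_i\epsilon_ix^{(i)}\Big\|_\infty
\le2\sqrt{\frac{2\log 2p}n}\le4\nu.
$$

Changing one sample changes $\Phi$ by at most $1/n$. The bounded differences inequality therefore gives $\mathbb P(\Phi>5\nu)\le e^{-2n\nu^2}$. When $\Phi\le5\nu$, part (a) and homogeneity imply

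$$
(v^T\hat Cv)^{1/2}\ge\frac1n\sum_i|v^Tx^{(i)}|\ge\mu\|v\|_2-5\nu\|v\|_1. \qquad ∎
$$

### C.2 Proof of Proposition 2

We have $\|f-K\delta_r\|_2\le\Lambda\varepsilon=\eta/128$ and $K_{rr}\ge1$, so $f_r\ge1/2$. Put $f^\circ=f/f_r=\delta_r-\beta^\circ$. Then

$$
\|\beta^\circ\|_1\le\|f^\circ\|_1\le2M,\qquad \|(Cf^\circ)_{V\setminus r}\|_2\le2\varepsilon.
$$

(a) By the normal equations, $C(\tilde\theta_r-\beta^\circ)$ agrees with $Cf^\circ$ on $V\setminus r$. The vector $\tilde\theta_r-\beta^\circ$ vanishes at $r$, and $C\succeq\mu^2I$. Hence $\|\tilde\theta_r-\beta^\circ\|_2\le2\Lambda\varepsilon\le\eta/2$.

(b) Put $s=\eta/2$ and suppose that $\|\hat\theta_r-\beta^\circ\|_2>s$. As in [21], take the point $\beta^\circ+\Delta$ on the segment from $\beta^\circ$ to $\hat\theta_r$ for which $\|\Delta\|_2=s$. By convexity, the objective (2) is no larger there than at $\beta^\circ$. Therefore

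$$
\tfrac12\Delta^T\hat C\Delta\le\Delta^T\hat Cf^\circ+2\lambda\|\beta^\circ\|_1-\lambda\|\Delta\|_1.
$$

Since $\Delta_r=0$, the first part of (9) gives

$$
\Delta^T\hat Cf^\circ\le2\varepsilon s+6M\nu\|\Delta\|_1=2\varepsilon s+\tfrac\lambda2\|\Delta\|_1.
$$

Combining these bounds,

$$
\tfrac12\Delta^T\hat C\Delta+\tfrac\lambda2\|\Delta\|_1\le2\varepsilon s+4M\lambda\le4\varepsilon s=\mu^2s^2/16.
$$

In particular, $5\nu\|\Delta\|_1\le40\varepsilon s/(12M)\le\mu s/2$. The second part of (9) then gives $\frac12\Delta^T\hat C\Delta\ge\mu^2s^2/8$, which is a contradiction. ∎

### C.3 Proof of Lemma 3

By translation invariance, take $r=0$. The matrix $K$ is convolution with $\psi=K\delta_0$, which is even in each coordinate. Its Fourier multiplier satisfies $0<\hat\psi(k)\le\Lambda$. Write $x=(x_1,x')$ and $k=(k_1,k')$. For fixed $k'$, define the real numbers

$$
a(j)=-\sum_{x'}\psi(j,x')e^{\mathrm ik'\cdot x'},\qquad j\in\mathbb Z/L\mathbb Z.
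$$

Then $a(j)=a(L-j)$ and $\hat\psi(k)=-\sum_ja(j)\cos(jk_1)$.

*Step 1: positivity and convexity.* For $1\le j\le L-1$, the map $\rho_j:x_1\mapsto j-x_1$ is a reflection, with $V_+=\{(j-L)/2<x_1<j/2\}$. Testing (5) on the vector $e^{\mathrm ik'\cdot x'}\mathbf 1(x_1=0)$ gives

$$
a(j)\ge0\quad(1\le j\le L-1),\qquad a(1)=a(L-1)\ge\kappa\ge\theta_0.
$$

For $2\le j\le L-2$, test (5) for $\rho_{j-1}$ on the vector $e^{\mathrm ik'\cdot x'}\{\mathbf 1(x_1=0)-\mathbf 1(x_1=-1)\}$. This gives

$$
a(j-1)-2a(j)+a(j+1)\ge0.
$$

Thus $a$ is convex and symmetric on $\{1,\dots,L-1\}$, and so it is nonincreasing for $1\le j\le L/2$.

*Step 2: an infrared bound and a tail bound.* By Step 1,

$$
\hat\psi(k)\ge\hat\psi(k)-\hat\psi(0,k')=\sum_{j\ne0}a(j)(1-\cos jk_1)\ge2\kappa(1-\cos k_1). \tag{13}
$$

Since $-a(0)$ is the average of $\hat\psi(k)$ over $k_1$, we also have

$$
\sum_{j\ne0}a(j)=-a(0)-\hat\psi(0,k')\le\Lambda.
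$$

Let $|j|$ denote cyclic distance from zero. Monotonicity gives $a(j)\le\Lambda/|j|$, so $\sum_{|j|>R}a(j)^2\le\Lambda^2/R$ for $R\ge1$.

Let $\psi_R$ be the restriction of $\psi$ to $\{x:\max_i|x_i|\le R\}$. Apply Parseval's identity in $x'$, and then sum over the $D$ choices of the distinguished coordinate. This yields

$$
\|\psi-\psi_R\|_2\le\Lambda\sqrt{D/R}. \tag{14}
$$

*Step 3: construction of $f$.* Truncation alone does not suffice, because $\|C\|$ may be unbounded. We also remove the low frequencies. Put

$$
m=\lceil4/\varepsilon^2\rceil,\qquad
R=m+\Big\lceil\frac{Dm^4\Lambda^2}{\theta_0^2\varepsilon^2}\Big\rceil,\qquad
M=2\Lambda(2R+1)^{D/2}.
$$

If $L<m$, take $f=\psi$. Then $Cf=\delta_0$ and $\|f\|_1\le L^{D/2}\Lambda\le M$.

Otherwise, let $J$ be convolution with the law of $(i-i')e_1$, where $i$ and $i'$ are independent and uniform on $\{1,\dots,m\}$. Each atom of this law is at most $1/m$, so $\|J\delta_0\|_2\le\varepsilon/2$. The multiplier of $I-J$ lies between $0$ and $m^2(1-\cos k_1)$. By (13),

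$$
\|C(I-J)\|\le m^2/(2\theta_0).
$$

Take $f=(I-J)\psi_R$, so that $\|f\|_1\le2\|\psi_R\|_1\le M$. Since convolutions commute,

$$
Cf-\delta_0=-J\delta_0+C(I-J)(\psi_R-\psi).
$$

By (14) and the choice of $R$, the right side has norm at most $\varepsilon$. ∎

### C.4 Proof of Lemma 4

(a) The matrix $C^\Gamma$ is symmetric and nonnegative, with bounded row sums. It is therefore bounded on $\ell^2$. Let $H$ run through finite induced subgraphs increasing to $\Gamma$, and extend vectors by zero. For finitely supported $f$, monotone convergence of the columns gives $C^Hf\to C^\Gamma f$ in $\ell^1$. Lemma 2(a) then gives $C^\Gamma\succeq\mu^2I$.

For each node $v$, each such $f$ and all large $H$,

$$
\|K^H\delta_v-f\|_2\le\Lambda\|\delta_v-C^Hf\|_2.
$$

Let $H\uparrow\Gamma$, and then let $f\to K^\Gamma\delta_v$ in $\ell^2$. It follows that $K^H\delta_v\to K^\Gamma\delta_v$.

Given a reflection of $\Gamma$, we may choose the subgraphs $H$ invariant under it. Thus (5), tested on finitely supported vectors, passes to the limit, as does (12). The matrix $K^\Gamma$ is invariant under automorphisms and has bounded entries. The argument of Appendix B therefore applies to it.

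(b) Choose $f$ supported within some distance $j_0$ of $o$, with $\|C^\Gamma f-\delta_o\|_2\le\varepsilon/2$. Choose $R_0\ge1$ such that

$$
\sum_{b:\operatorname{dist}(o,b)=R_0}C^\Gamma_{ob}\le\tfrac12.
$$

Let $N_0$ be the size of a ball of radius $R_0$ in $\Gamma$. Suppose that $G$ is $R$-locally $\Gamma$, with $R>R_0+j_0$, and put

$$
t(j)=\max_u\sum_{v:\operatorname{dist}(u,v)>j}C_{uv}.
$$

Apply the Simon–Lieb inequality with radius $R_0$. By Griffiths' inequality, its coefficients $C^B_{ub}$ sum to at most $1/2$. The largest row sum $\chi$ of $C$ therefore satisfies $\chi\le N_0+\chi/2$, and $t(j+R_0)\le t(j)/2$ for $j\ge0$. Consequently,

$$
t(j)\le2N_0\,2^{-\lfloor j/R_0\rfloor}. \tag{15}
$$

Now let $B$ be the ball of radius $R$ about $r$. Increase the couplings on the edges leaving $B$ from $0$ to $\theta_0$. By the Lebowitz and Griffiths inequalities, the derivative of the correlation of $u$ and $v$ with respect to the coupling on $\{a,b\}$ stays between $0$ and $C_{ua}+C_{ub}$. For $\operatorname{dist}(r,u)\le j_0$ and $v\in B$, this gives

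$$
0\le C_{uv}-C^B_{uv}\le d\theta_0\,t(R-j_0-1).
$$

As $R\to\infty$, the right side tends to zero and $C^B_{uv}$ tends to $C^\Gamma_{uv}$. Hence $Cf$ converges to $C^\Gamma f$ on each fixed ball, uniformly in $G$ and $r$. By (15) and the summability of $C^\Gamma$, both vectors have uniformly small $\ell^1$ norm outside a large fixed ball. Thus $\|Cf-\delta_r\|_2\le\varepsilon$ once $R$ is large enough. ∎

## Appendix D. Proof of Theorem 2

Take $r=0$, and put

$$
q=\frac1{1+e^{2d\theta_0}},\qquad
c_0=\frac{e^{-4d\theta_0}(q\tau)^{10}}{4d^2},\qquad
\lambda_0=\frac{c_0}{2(d+1)(d+2)}.
$$

There are at most $(d+1)^3$ nodes within distance three of $r$. By Hoeffding's inequality, with the probability stated in the theorem, $|\hat C_{uv}-C_{uv}|\le\lambda_0$ for all pairs of these nodes. We work on this event.

Suppose that a solution $\beta$ of (2), with $\lambda\le\lambda_0$, is positive on $\mathcal N(r)$ and zero elsewhere. Put $\mathcal R=X_r-\beta^TX$.

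*Step 1: consequences of optimality.* For $s\in\mathcal N(r)$, the optimality conditions read

$$
\sum_{t\in\mathcal N(r)}\hat C_{st}\beta_t=\hat C_{rs}-\lambda.
$$

By Griffiths' inequality, $\hat C_{st}\ge\tau^2-\lambda_0\ge0$ and $\hat C_{rs}\ge\tau-\lambda_0$. It follows that $\beta_s\le1$ for all $s$, and that $\sum_t\beta_t\ge\tau-2\lambda_0\ge\tau/2$. After permuting and reversing coordinate axes, we may assume that $\beta_{e_2}\ge\tau/(2d)$.

The optimality conditions also give $|(\hat C(\delta_r-\beta))_z|\le\lambda$ for $z\ne r$. Hence

$$
|\mathbb E[\mathcal RX_z]|\le(d+2)\lambda_0\qquad\text{if }1\le\operatorname{dist}(r,z)\le3.
$$

Use the reflection $\rho:x_1\mapsto2-x_1$, with $r\in V_+$. Since $L\ge4$, the residual $\mathcal R$ depends only on spins in $V_+\cup V_0$. Its image $\mathcal R^\rho$ is a linear combination of spins at distance between one and three from $r$, with coefficients of total magnitude at most $d+1$. Therefore

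$$
\langle\mathcal R,\mathcal R\rangle\le(d+1)(d+2)\lambda_0=c_0/2. \tag{16}
$$

*Step 2: a nonlinear test function.* Put $s=e_1$, $u=e_1+e_2$ and $u'=e_1-e_2$. Let $\mathbb P'$ be the model in which all edges at $s$, except $\{r,s\}$, are deleted. Define

$$
w=\exp\Big\{-\theta_0X_s\sum_{v\in\mathcal N(s)\setminus r}X_v\Big\},\qquad
H=wX_s\big(X_uX_{u'}-\mathbb E'[X_uX_{u'}]\big).
$$

The function $H$ depends only on spins in $V_-\cup V_0$, and $|H|\le2e^{d\theta_0}$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$
(\mathbb E[\mathcal RH])^2=\langle\mathcal R,H^\rho\rangle^2\le4e^{2d\theta_0}\langle\mathcal R,\mathcal R\rangle. \tag{17}
$$

The density of $\mathbb P'$ with respect to $\mathbb P$ is $w/\mathbb Ew$. Under $\mathbb P'$, the node $s$ is a leaf. Thus $X_rX_s$ has mean $\tau$ and is independent of $(X_v)_{v\ne s}$. Since

$$
\mathcal RX_s=X_rX_s\Big(1-\sum_{t\in\mathcal N(r)\setminus s}\beta_tX_rX_t\Big)-\beta_s,
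$$

we obtain

$$
-\mathbb E[\mathcal RH]=\tau\,(\mathbb Ew)\sum_{t\in\mathcal N(r)\setminus s}\beta_t\operatorname{Cov}'(X_rX_t,X_uX_{u'}). \tag{18}
$$

Every term in this sum is nonnegative by Griffiths' inequality.

*Step 3: a uniform lower bound.* We bound the term $t=e_2$ using Ginibre's duplication [7]. Let $X$ and $X^*$ be independent samples from $\mathbb P'$, and put $\omega_v=X_vX^*_v$. Then

$$
\operatorname{Cov}'(X_rX_{e_2},X_uX_{u'})
=\mathbb E'\big[(1-\omega_u\omega_{u'})\,\mathbb E'[X_rX_{e_2}X_uX_{u'}\mid\omega]\big].
$$

Given $\omega$, the vector $X$ follows an Ising model with couplings $\theta_0(1+\omega_a\omega_b)\ge0$ on the remaining edges. The inner expectation is therefore nonnegative.

Consider the event that $\omega=1$ on $\{e_2,u\}$ and $\omega=-1$ on $\{r,-e_2,u'\}$. It has probability at least $q^5$, because each spin takes either value with conditional probability at least $q$. On this event $1-\omega_u\omega_{u'}=2$, and the three edges

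$$
\{e_2,u\},\qquad\{r,-e_2\},\qquad\{-e_2,u'\}
$$

have coupling $2\theta_0$. By Griffiths' inequality, the inner expectation is then at least $\tau^3$. The covariance is consequently at least $2q^5\tau^3$.

Since $\mathbb Ew\ge e^{-d\theta_0}$ and $\beta_{e_2}\ge\tau/(2d)$, equation (18) gives

$$
|\mathbb E[\mathcal RH]|\ge e^{-d\theta_0}(q\tau)^5/d.
$$

By (17), $\langle\mathcal R,\mathcal R\rangle\ge c_0$. This contradicts (16). ∎

## Appendix E. Proofs of Theorems 3 and 4

### E.1 Proof of Theorem 3

Put $\varepsilon=\mu^2\eta/128$, take $M$ from Lemma 3, and set

$$
c_1=12M,\qquad c_2=\frac{\varepsilon\eta}{4M},\qquad c_3=\frac1{72M^2}. \tag{19}
$$

Under (8), Lemma 2(b) applies with $\nu=\lambda/(12M)$. Its event has probability at least $1-2e^{-c_3n\lambda^2}$ and does not depend on $r$. On this event, Proposition 2 proves part (a) for all nodes at once.

Since $\eta\le\gamma/5$, Theorem 1 now gives

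$$
|\hat\theta_{rs}-\tilde\theta_E|\le\frac\gamma5\quad(s\in\mathcal N(r)),\qquad
|\hat\theta_{rt}|\le\tilde\theta_E-\frac{4\gamma}5\quad(t\notin\mathcal N(r)). \tag{20}
$$

The threshold (4) therefore lies between $\tilde\theta_E-7\gamma/10$ and $\tilde\theta_E-3\gamma/10$, and it retains exactly the neighbors. Their estimated coefficients are positive because $\tilde\theta_E\ge\gamma$. This proves (b). ∎

### E.2 Proof of Theorem 4

Put $\eta=\gamma/5$ and $\varepsilon=\mu^2\eta/128$. Take $f$ and $R$ from Lemma 4(b), put $M=\max\{1,\|f\|_1\}$, and define the constants by (19). Let $\beta^\circ=\delta_o-f/f_o$.

The proof of Proposition 2(a) applies in $\ell^2(\Gamma)$ and gives $\|\beta^\circ-\tilde\theta^\Gamma_o\|_2\le\eta/2$. On the event of Lemma 2(b) with $\nu=\lambda/(12M)$, Proposition 2(b) places every $\hat\theta_r$ within $\eta/2$ of the copy of $\beta^\circ$ centered at $r$.

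Thus, inside the ball of radius $R$ about $r$, each entry of $\hat\theta_r$ is within $\gamma/5$ of the corresponding entry of $\tilde\theta_o^\Gamma$. Outside that ball, each entry has magnitude at most $\gamma/10$. By Lemma 4(a), the bounds (20) hold with the edge value $\tilde\theta_E^\Gamma\ge\gamma$ of $\Gamma$. The thresholding argument of Appendix E.1 completes the proof. ∎
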